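# A Short Derivation of a Compact Formulation for the Continuous Mixing Polyhedron with Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the continuous mixing set with flows

$$X^{\mathrm{CMF}}=\{(s,r,x,y)\in\mathbb R_+\times\mathbb R^n_+\times\mathbb R^n_+\times\mathbb Z^n_+ :\ s+r_t+x_t\ge b_t,\ x_t\le y_t,\ 1\le t\le n\}\ .$$

Conforti, Di Summa and Wolsey proved that its convex hull has an extended formulation with $\mathcal O(n^2)$ variables and $\mathcal O(n^3)$ constraints, so that linear optimization over it is polynomial for rational data. We give a short self-contained proof, valid for every real vector $b$, with $\mathcal O(n^2)$ variables and constraints. The formulation is a weighted average of at most $n+1$ copies of the linear relaxation, which have rounded right-hand sides and share the vector $y$. The proof consists of one rounding formula and an interchange of two finite sums.

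**Keywords:** integer programming, extended formulations, mixing sets.

## 1 Introduction

Mixing sets are small mixed-integer models that capture much of the structure of lot-sizing with constant capacities. The *continuous mixing set* $X^{\mathrm{CM}}$ is defined by the inequalities $s+r_t+y_t\ge b_t$, $1\le t\le n$, with all variables nonnegative and $y$ integral. Miller and Wolsey [9] introduced it, and Van Vyve [11] described its convex hull with $\mathcal O(n)$ variables and $\mathcal O(n^2)$ constraints.

Our subject is the *continuous mixing set with flows* $X^{\mathrm{CMF}}$, which consists of the solutions with $y\in\mathbb Z^n$ of

$$s+r_t+x_t\ge b_t,\quad 1\le t\le n \tag{1}$$

$$0\le x_t\le y_t,\quad 1\le t\le n \tag{2}$$

$$s\in\mathbb R_+,\ r\in\mathbb R^n_+\ . \tag{3}$$

This set models two stage stochastic lot-sizing with backlogging. A quantity $s$ is produced before the demand is known. In scenario $t$, the rest of the demand $b_t$ is covered by a production $x_t$, made in $y_t$ batches of unit capacity, and by a backlog $r_t$.

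The main result of Conforti, Di Summa and Wolsey [3, Theorem 23] is that $\mathrm{conv}(X^{\mathrm{CMF}})$ has an extended formulation with $\mathcal O(n^2)$ variables and $\mathcal O(n^3)$ constraints, and hence that one can optimize over $X^{\mathrm{CMF}}$ in polynomial time. Here an *extended formulation* of a set is a linear system, possibly with additional variables, whose solution set projects onto the given set. Their proof analyzes the vertices and rays of a relaxation $Z$, recovers $\mathrm{conv}(X^{\mathrm{CMF}})$ from $\mathrm{conv}(Z)$, and transforms $Z$ into a *difference set*. It then finds the fractional parts that occur at the vertices of the difference set, discretizes the continuous variables accordingly, and strengthens the inequalities to a totally unimodular system.

The most direct earlier proof that we know is due to Conforti, Di Summa, Eisenbrand and Wolsey [2] (see also [5]). Taking $s+r_t$ as a variable turns $X^{\mathrm{CMF}}$ into a dual network set, which removes the need for $Z$. One must still list the fractional parts at the vertices and then apply a general theorem, whose proof contains the discretization, the strengthening and the unimodularity argument. Conforti, Wolsey and Zambelli [4] obtain the facets of $\mathrm{conv}(X^{\mathrm{CMF}})$ by projecting a formulation of this kind.

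The proof given here needs no information on vertices or rays, no strengthened inequalities, no total unimodularity and no disjunctive programming. We write both $b$ and $y$ as averages of their roundings. A solution of (1)–(3) can be split along the roundings of $b$ when $y$ is integral, and along the roundings of $y$ when $b$ is integral. The first fact shows that our formulation is valid, and the second shows that it is tight.

The rounding tools are classical. Bertsimas, Teo and Vohra [1] use a common random threshold to prove integrality of polyhedra, and rounding partial sums in this way is systematic sampling [8]. Quantities of the form $\lfloor s+\theta\rfloor$ also underlie the formulations in [2–4]. Our decomposition of a vector is the one behind the Lovász extension [7] and the extension of $L^\natural$-convex functions [10]. Yu and Küçükyavuz [12] use $L^\natural$-convexity to recover the known results on $X^{\mathrm{CM}}$. The step that we have not found elsewhere is to decompose both $b$ and $y$ and interchange the two decompositions. Our contribution is this argument rather than the size bound: with a separate list of fractional parts for each variable, the approach of [2, 5] also leads to quadratic size.

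In Sect. 2 we give the complete proof of the main theorem, and extend it to integral bounds on the variables $y_t$ and their differences. The later sections are supplements and are not used in that proof. In Sect. 3 we reduce the number of variables to $\mathcal O(n)$. In Sect. 4 we recover the results of [3] on $Z$ and on the size of a formulation for the difference set. We do not treat the general intersection sets of [3], which our argument bypasses.

## 2 An Extended Formulation for conv($X^{\mathrm{CMF}}$) by Rounding

For arbitrary $b,y\in\mathbb R^n$, let $P(b,y)$ be the set of vectors $v=(s,r,x)$ that satisfy (1)–(3). Thus $X^{\mathrm{CMF}}=\{(v,y): y\in\mathbb Z^n,\ v\in P(b,y)\}$.

*Remark 1.* The set of triples $(v,b,y)$ with $v\in P(b,y)$ is convex, because (1)–(3) are linear in $(v,b,y)$.

For $a\in\mathbb R$, let $f(a)=a-\lfloor a\rfloor$. As $\theta$ ranges over $[0,1)$, the number $\lfloor a+\theta\rfloor$ equals $\lfloor a\rfloor+1$ on a final interval of length $f(a)$, and $\lfloor a\rfloor$ elsewhere. Hence

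$$\int_0^1\lfloor a+\theta\rfloor\,d\theta=a\ . \tag{4}$$

For $b\in\mathbb R^n$, write $\lfloor b+\theta\rfloor$ for the vector with components $\lfloor b_t+\theta\rfloor$. Let $0=\theta_0<\dots<\theta_m$ be the distinct numbers among $0,f(-b_1),\dots,f(-b_n)$, and let $\theta_{m+1}=1$. On the interval $[\theta_j,\theta_{j+1})$, of length $\lambda_j=\theta_{j+1}-\theta_j$, the vector $\lfloor b+\theta\rfloor$ has a constant value $b^j\in\mathbb Z^n$. By (4),

$$b=\sum_{j=0}^m\lambda_jb^j,\qquad \sum_{j=0}^m\lambda_j=1,\qquad m\le n\ .$$

We call this the *rounding decomposition* of $b$. For example, $(0.3,\,1.7)=0.3\,(0,1)+0.4\,(0,2)+0.3\,(1,2)$.

**Lemma 2.** *Let $b=\sum_j\lambda_jb^j$ and $y=\sum_k\mu_ky^k$ be the rounding decompositions of $b,y\in\mathbb R^n$, and let $v\in P(b,y)$.*

1. *If $y$ is integral, then $v=\sum_j\lambda_jv^j$ for some points $v^j\in P(b^j,y)$.*
2. *If $b$ is integral, then $v=\sum_k\mu_kw^k$ for some points $w^k\in P(b,y^k)$.*

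*Proof.* Let $v=(s,r,x)$. For $\theta\in[0,1)$, define the step function $v(\theta)=(s(\theta),r(\theta),x(\theta))$ by

$$\begin{aligned}
s(\theta)&=\lfloor s+\theta\rfloor\\
x_t(\theta)&=\lfloor s+x_t+\theta\rfloor-\lfloor s+\theta\rfloor\\
r_t(\theta)&=\lfloor s+x_t+r_t+\theta\rfloor-\lfloor s+x_t+\theta\rfloor\ .
\end{aligned}$$

By (4), $\int_0^1v(\theta)\,d\theta=v$. Since the floor function is nondecreasing, we have $v(\theta)\ge\mathbf 0$ and

$$s(\theta)+r_t(\theta)+x_t(\theta)\ge\lfloor b_t+\theta\rfloor,\qquad x_t(\theta)\le\lfloor s+y_t+\theta\rfloor-\lfloor s+\theta\rfloor=\lfloor y_t+f(s+\theta)\rfloor\ .$$

In other words,

$$v(\theta)\in P\big(\lfloor b+\theta\rfloor,\ \lfloor y+f(s+\theta)\rfloor\big)\ . \tag{5}$$

If $y$ is integral, the second argument in (5) is always $y$, and the first equals $b^j$ on an interval of length $\lambda_j$. Let $v^j$ be the average of $v(\theta)$ over this interval. It lies in $P(b^j,y)$ by convexity.

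If $b$ is integral, the first argument is always $b$. The second equals $y^k$ on a set of total length $\mu_k$, because $\theta\mapsto f(s+\theta)$ is a cyclic shift of $[0,1)$. Let $w^k\in P(b,y^k)$ be the average of $v(\theta)$ over this set. □

We can now prove the main theorem.

**Theorem 3.** *Let $b\in\mathbb R^n$ have rounding decomposition $b=\sum_{j=0}^m\lambda_jb^j$. Then $\mathrm{conv}(X^{\mathrm{CMF}})$ has the following extended formulation, with $\mathcal O(n^2)$ variables and $\mathcal O(n^2)$ constraints:*

$$(s,r,x)=\textstyle\sum_{j=0}^m\lambda_j\,(s^j,r^j,x^j) \tag{6}$$

$$s^j+r^j_t+x^j_t\ge b^j_t,\quad 1\le t\le n,\ 0\le j\le m \tag{7}$$

$$0\le x^j_t\le y_t,\quad s^j\ge0,\quad r^j_t\ge0,\quad 1\le t\le n,\ 0\le j\le m\ . \tag{8}$$

*Proof.* The projection $Q$ of (6)–(8) is the set of pairs $(v,y)$ such that $v=\sum_j\lambda_jv^j$ with $v^j\in P(b^j,y)$. It is convex, and it contains $X^{\mathrm{CMF}}$ by part 1 of Lemma 2. Therefore $\mathrm{conv}(X^{\mathrm{CMF}})\subseteq Q$.

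Conversely, take $(v,y)\in Q$ with points $v^j$ as above, and let $y=\sum_k\mu_ky^k$ be the rounding decomposition of $y$. Each $b^j$ is integral, so part 2 of Lemma 2 gives

$$v^j=\sum_k\mu_kw^{jk},\qquad w^{jk}\in P(b^j,y^k)\ ,$$

where $\mu_k$ and $y^k$ do not depend on $j$. Put $w^k=\sum_j\lambda_jw^{jk}$. By Remark 1, $w^k\in P(b,y^k)$, so $(w^k,y^k)\in X^{\mathrm{CMF}}$. Interchanging the sums over $j$ and $k$ gives

$$(v,y)=\sum_k\mu_k\,(w^k,y^k)\in\mathrm{conv}(X^{\mathrm{CMF}})\ . \tag{9}$$

The bounds on the size follow from $m\le n$. □

**Corollary 4.** *For rational $b$, a rational linear function can be optimized over $X^{\mathrm{CMF}}$ in polynomial time.*

*Proof.* The system (6)–(8) is feasible and can be written down in polynomial time, and rational linear programs are solvable in polynomial time [6]. So we either detect unboundedness or find an optimal point $(v,y)$ of $\mathrm{conv}(X^{\mathrm{CMF}})$. In the latter case all the points $(w^k,y^k)$ in (9) are optimal, and $y^0=\lfloor y\rfloor$. A second linear program, over $P(b,\lfloor y\rfloor)$, then gives an optimal point of $X^{\mathrm{CMF}}$. □

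Theorem 3 and Corollary 4 together contain [3, Theorem 23].

### 2.1 Bounds on the Number of Batches

In the stochastic lot-sizing model the number of batches may be limited. As in [3, Sect. 5.1], let $W$ be the set of points $(s,r,x,y)$ satisfying

$$l_t\le y_t\le u_t,\qquad l_{it}\le y_i-y_t\le u_{it},\qquad 1\le i,t\le n\ ,$$

where every bound is an integer or infinite.

**Corollary 5.** $\mathrm{conv}(X^{\mathrm{CMF}}\cap W)=\mathrm{conv}(X^{\mathrm{CMF}})\cap W$. *Hence* (6)–(8), *together with the inequalities of $W$, is an extended formulation of this set.*

*Proof.* The inclusion $\subseteq$ is clear. If $y$ satisfies the inequalities of $W$, then so does $\lfloor y+\theta\rfloor$ for each $\theta\in[0,1)$, since the finite bounds are integers. So for $(v,y)\in\mathrm{conv}(X^{\mathrm{CMF}})\cap W$, all the points $(w^k,y^k)$ in (9) lie in $W$. □

## 3 An Extended Formulation with a Linear Number of Variables

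The next lemma allows us to eliminate the variables $r^j$ and $x^j$. We write $a^+=\max\{a,0\}$.

**Lemma 6.** *For $i$ in a finite set, let $a_i\in\mathbb R$, $c_i\ge0$ and $\alpha_i\ge0$, with $\sum_i\alpha_i=1$. Suppose that $\rho,\xi\in\mathbb R$ satisfy*

$$0\le\xi\le\sum_i\alpha_ic_i,\qquad \rho+\xi\ge\sum_i\alpha_ia_i^+,\qquad \rho\ge\sum_i\alpha_i(a_i-c_i)^+\ .$$

*Then $(\rho,\xi)=\sum_i\alpha_i(\rho_i,\xi_i)$ for some numbers with $\rho_i+\xi_i\ge a_i$, $0\le\xi_i\le c_i$ and $\rho_i\ge0$.*

*Proof.* Let $e_i=\min\{a_i^+,c_i\}$. If $\xi\le\sum_i\alpha_ie_i$, choose $\xi_i\in[0,e_i]$ with $\sum_i\alpha_i\xi_i=\xi$. Then $(a_i-\xi_i)^+=a_i^+-\xi_i$ for all $i$.

Otherwise choose $\xi_i\in[e_i,c_i]$ with $\sum_i\alpha_i\xi_i=\xi$. Then $(a_i-\xi_i)^+=(a_i-c_i)^+$ for all $i$, as either $\xi_i=c_i$ or $a_i\le\xi_i\le c_i$.

In both cases $\delta=\rho-\sum_i\alpha_i(a_i-\xi_i)^+$ is nonnegative, and we take $\rho_i=(a_i-\xi_i)^++\delta$. □

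For each $t$, let $j_t$ be the index with $\theta_{j_t}=f(-b_t)$. Let $\mathcal J_t$ be the family of the $m+2$ initial segments, including the empty one, of the sequence $j_t,\dots,m,0,\dots,j_t-1$.

**Theorem 7.** *For every $b\in\mathbb R^n$, $\mathrm{conv}(X^{\mathrm{CMF}})$ has the following extended formulation, with at most $n+1$ additional variables and $\mathcal O(n^2)$ constraints:*

$$s=\textstyle\sum_j\lambda_js^j,\qquad 0\le s^0\le\dots\le s^m\le s^0+1,\qquad \mathbf 0\le x\le y \tag{10}$$

$$r_t+x_t\ge\textstyle\sum_{j\in J}\lambda_j(b^j_t-s^j),\quad 1\le t\le n,\ J\in\mathcal J_t \tag{11}$$

$$r_t\ge\textstyle\sum_{j\in J}\lambda_j(b^j_t-s^j-y_t),\quad 1\le t\le n,\ J\in\mathcal J_t\ . \tag{12}$$

*Proof.* For a point of $X^{\mathrm{CMF}}$, take the solution of (6)–(8) constructed in Lemma 2. There $s^j$ is the average of $\lfloor s+\theta\rfloor$ over $[\theta_j,\theta_{j+1})$, which gives (10). The numbers $r^j_t+x^j_t$ and $r^j_t$ are nonnegative, and are at least $b^j_t-s^j$ and $b^j_t-s^j-y_t$ respectively. This gives (11)–(12).

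Conversely, assume (10)–(12) and fix $t$. We have $b^j_t=\lceil b_t\rceil$ for $j\ge j_t$ and $b^j_t=\lceil b_t\rceil-1$ for $j<j_t$. So by (10) the numbers $a_j=b^j_t-s^j$ are nonincreasing along $j_t,\dots,m,0,\dots,j_t-1$. Hence $\{j:a_j>0\}$ and $\{j:a_j>y_t\}$ belong to $\mathcal J_t$, and (11)–(12) yield

$$r_t+x_t\ge\sum_j\lambda_ja_j^+,\qquad r_t\ge\sum_j\lambda_j(a_j-y_t)^+\ .$$

Lemma 6, with $(\rho,\xi)=(r_t,x_t)$, $\alpha_j=\lambda_j$ and $c_j=y_t$, provides values $r^j_t,x^j_t$ satisfying (6)–(8). Now apply Theorem 3. □

## 4 The Relaxation $Z$ and the Difference Set

In this section we assume $0=b_0\le b_1\le\dots\le b_n$. The relaxation $Z$ used in [3] is

$$s+r_t+y_t\ge b_t,\quad 1\le t\le n \tag{13}$$

$$s+r_k+x_k+r_t+y_t\ge b_t,\quad 1\le k<t\le n \tag{14}$$

$$s+r_t+x_t\ge b_t,\quad 1\le t\le n \tag{15}$$

$$s\in\mathbb R_+,\ r\in\mathbb R^n_+,\ x\in\mathbb R^n,\ y\in\mathbb Z^n_+\ .$$

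Lemma 6 gives a direct proof of [3, Theorem 21].

**Theorem 8.** *If $0\le b_1\le\dots\le b_n$, then $\mathrm{conv}(X^{\mathrm{CMF}})$ is the set of points of $\mathrm{conv}(Z)$ with $\mathbf 0\le x\le y$.*

*Proof.* One inclusion follows from $X^{\mathrm{CMF}}\subseteq Z$ and (2). For the other, let $(s,r,x,y)=\sum_i\alpha_i(s^i,r^i,x^i,y^i)$ be a convex combination of points of $Z$, with $\mathbf 0\le x\le y$. Put $\gamma_i=\max_t(b_t-r^i_t-y^i_t)^+$. Then $s^i\ge\gamma_i$ by (13), and

$$s^i+r^i_k+x^i_k\ge\max\{\gamma_i,b_k\},\quad 1\le k\le n\ . \tag{16}$$

Indeed, by (15) the left-hand side is at least $b_k\ge0$, which bounds the terms of $\gamma_i$ with $t\le k$. The terms with $t>k$ are covered by (14).

Since $\sum_i\alpha_i\gamma_i\le s$, by continuity there is $\tau\ge0$ such that the numbers $\bar s^i=\max\{\gamma_i,\tau\}$ satisfy $\sum_i\alpha_i\bar s^i=s$.

Fix $t$, and let $a_i=b_t-\bar s^i$ and $c_i=y^i_t$. We check the hypotheses of Lemma 6 for $(\rho,\xi)=(r_t,x_t)$. The first is $0\le x_t\le y_t$. The third holds because $\bar s^i\ge\gamma_i$ implies $(a_i-c_i)^+\le r^i_t$. The second is immediate if $\tau\ge b_t$, as then every $a_i^+$ is zero. If $\tau<b_t$, it follows by averaging the inequalities

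$$a_i^+=\max\{\gamma_i,b_t\}-\bar s^i\le r^i_t+x^i_t+s^i-\bar s^i\ ,$$

which hold by (16).

Applying Lemma 6 for each $t$, we obtain points $(\bar s^i,\bar r^i,\bar x^i,y^i)\in X^{\mathrm{CMF}}$ whose average with weights $\alpha_i$ is $(s,r,x,y)$. □

The substitution $\sigma_0=s$, $\sigma_t=s+r_t+x_t-b_t$ maps $Z$ onto the *difference set* $X^{\mathrm{DIF}}$, which consists of the solutions with $y\in\mathbb Z^n_+$ of

$$\sigma_k+r_t+y_t\ge b_t-b_k,\quad 0\le k<t\le n;\qquad \sigma\in\mathbb R^{n+1}_+,\ r\in\mathbb R^n_+\ . \tag{17}$$

In these variables Theorem 8 becomes [3, Theorem 22]. The method of Sect. 2 also applies to $X^{\mathrm{DIF}}$ and matches the best size obtained for it in [3]. For $y\in\mathbb R^n_+$, let $D(b,y)$ be the set of solutions $(\sigma,r)$ of (17).

**Proposition 9.** *The set $\mathrm{conv}(X^{\mathrm{DIF}})$ consists of the points $(\sigma,r,y)$ with $y\ge\mathbf 0$ and $(\sigma,r)\in\sum_j\lambda_jD(b^j,y)$. It therefore has an extended formulation with $\mathcal O(n^2)$ variables and $\mathcal O(n^3)$ constraints.*

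*Proof.* Remark 1 holds for $D$, and roundings of nonnegative vectors are nonnegative. So the proof of Theorem 3 applies once Lemma 2 is established for $D$. Let $(\sigma,r)\in D(b,y)$.

If $y$ is integral, set

$$\sigma_k(\theta)=\lfloor b_k+\sigma_k+\theta\rfloor-\lfloor b_k+\theta\rfloor,\qquad r_t(\theta)=\lfloor b_t+\theta\rfloor-\lfloor b_t-r_t+\theta\rfloor\ .$$

This point is nonnegative. Adding $\theta$ to both sides of $b_k+\sigma_k+y_t\ge b_t-r_t$ and rounding down shows that it lies in $D(\lfloor b+\theta\rfloor,y)$.

If $b$ is integral, set

$$\sigma_k(\theta)=-\lfloor\theta-\sigma_k\rfloor,\qquad r_t(\theta)=\lfloor r_t+y_t+\theta\rfloor-\lfloor y_t+\theta\rfloor\ .$$

This point is also nonnegative, and the same operation on $r_t+y_t\ge b_t-b_k-\sigma_k$ shows that it lies in $D(b,\lfloor y+\theta\rfloor)$.

In both cases the integral over $[0,1)$ is $(\sigma,r)$ by (4), and we average over intervals as in Lemma 2. □
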